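# POLYHEDRALITY AND NEWTON'S METHOD FOR VARIATIONAL INEQUALITIES: SHARP GAPS IN THE ORDER OF STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans proved that a solution of a variational inequality on a polyhedron is semi-stable whenever it is isolated for the linearized problem. We show that this criterion is valid at a point of a closed convex set $K\subset\mathbb R^q$ only if $K$ is polyhedral near that point. When auxiliary variables are allowed, the loss of stability cannot be small. If $K$ is not locally polyhedral, some monotone affine problem on $\mathbb R^n\times\mathbb R_+\times K$ has a unique solution whose Hölder exponent of stability is at most $1/2$. For nonpolyhedral cones the bound is $1/3$, and it is $\sqrt2-1$ if only free variables are added. The three constants are optimal for monotone affine problems, and the Lorentz cone attains $1/3$. As an application, for every $K$ that is not locally polyhedral we construct a problem on $\mathbb R^n\times\mathbb R_+\times K$, with Lipschitz Jacobian, that satisfies the criterion and has arbitrarily slow Newton sequences.

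**Key words:** Variational inequalities, semi-stability, Newton's method, polyhedral sets, Hölder error bounds.

**AMS subject classification:** Primary 90C31, secondary 49J40, 65K15, 52A20.

## 1. Introduction

Josephy [8] analysed Newton's method for variational inequalities under strong regularity. Bonnans [1] showed that the rate of convergence depends on a weaker property, semi-stability, which bounds the displacement of a solution by a multiple of the perturbation. He also gave a test for it. On a polyhedron, a solution is semi-stable exactly when it is isolated for the linearized problem [1, Theorem 3.1] (see also Robinson [15]). This test plays the part that nonsingularity of the Jacobian plays for equations. We ask how far beyond polyhedra it can be carried, possibly with a Hölder estimate in place of the Lipschitz one.

The test is known to fail on particular sets. For the semidefinite cone there are examples of Bonnans and Shapiro [2, Example 4.54] and of Mordukhovich and Sarabi [14]. Ding, Sun and Zhang [3] and Mohammadi, Mordukhovich and Sarabi [13] characterize the stability of nonpolyhedral optimality systems by other conditions, involving the strict Robinson constraint qualification. For conic feasibility problems, Sturm [16], Lourenço [10] and others obtained Hölder error bounds on specific classes of cones. On the geometric side, Mirkil [12], Klee [9] and Waksman and Epelman [17] characterized polyhedrality by the closedness of projections or of cones of feasible directions. We use that qualitative fact. We know of no earlier quantitative obstruction that applies to all nonpolyhedral sets, whose boundary may have no curvature in any classical sense.

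We first prove the converse of Bonnans's theorem. If $K$ is not polyhedral near a given point, that point is the unique solution of a monotone affine problem on $K$ and is not semi-stable (Section 3).

The main result concerns products $P\times K$ with a polyhedron $P$. This is the form taken by optimality systems, as in [1, Section 5]. One might expect that sets close to being polyhedral have exponents of stability close to one. There is instead a gap (Section 4). Unless $K$ is locally polyhedral, no exponent above $1/2$ is valid for all monotone affine problems with a unique solution on such products. For cones the limit is $1/3$, and it is $\sqrt2-1$ if $P$ must be a vector space.

In Section 5 we show that each of these numbers is attained. In particular, no nonpolyhedral cone has a better exponent than the Lorentz cone when $P$ ranges over all polyhedra. In the remaining case, general convex sets with $P$ a vector space, there is no gap.

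The exponent $1/2$ is the one at which a quadratic linearization error stops being negligible. In Section 6 we deduce that the test guarantees a rate for all convergent Newton sequences on the products $P\times K$ only if $K$ is locally polyhedral.

## 2. Admissible problems and tangencies

All spaces are Euclidean. Let $Z$ be a nonempty closed convex set with normal cone $N_Z(z)$, empty if $z\notin Z$. We consider the problem
$$\varphi(z)+N_Z(z)\ni0, \tag{2.1}$$
and put $S(\delta):=\{z:\ \varphi(z)+N_Z(z)\ni\delta\}$.

**Definition 2.1.** *Let $0<\theta\le1$. A solution $\bar z$ of (2.1) is $\theta$-stable if there are $c_1,c_2>0$ such that $z\in S(\delta)$ and $\|z-\bar z\|\le c_1$ imply $\|z-\bar z\|\le c_2\|\delta\|^\theta$.*

Semi-stability is the case $\theta=1$. For $\varphi$ of class $C^1$, the linearized problem at $\bar z$ is
$$\varphi(\bar z)+\varphi'(\bar z)(z-\bar z)+N_Z(z)\ni0, \tag{2.2}$$
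and a *Newton sequence* is any sequence satisfying
$$\varphi(z^k)+\varphi'(z^k)(z^{k+1}-z^k)+N_Z(z^{k+1})\ni0. \tag{2.3}$$
The solution $\bar z$ is *hemi-stable* if, for each $\alpha>0$, the problem $\varphi(\hat z)+M(z-\hat z)+N_Z(z)\ni0$ has a solution within $\alpha$ of $\bar z$ whenever $(\hat z,M)$ is close enough to $(\bar z,\varphi'(\bar z))$.

For a closed convex set $K$ and $y\in K$, let $R_K(y):=\mathbb R_+(K-y)$. We call $K$ *polyhedral near $y$* if it coincides with a polyhedron in a neighbourhood of $y$. This holds iff $R_K(y)$ is a polyhedral cone. We call $K$ *locally polyhedral* if it is polyhedral near each of its points. For cones and for compact sets this is the same as being polyhedral.

The two results of Bonnans that concern us are local, and can be stated as follows.

- If $Z$ is polyhedral near a solution $\bar z$, then $\bar z$ is semi-stable iff it is an isolated solution of (2.2) [1, Theorem 3.1].
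- If $\bar z$ is semi-stable and $\varphi'$ is locally Lipschitz, every Newton sequence converging to $\bar z$ does so quadratically [1, Corollary 2.1].

**Definition 2.2.** *Problem (2.1) is admissible if $\varphi$ is affine and monotone and there is exactly one solution, denoted by $\bar z$.*

An admissible problem is its own linearization, so it passes Bonnans's test. Conversely, the sets $S(\delta)$ of a monotone affine problem are convex, so an isolated solution is unique.

**Lemma 2.1.** *Let (2.1) be admissible. For each $\alpha>0$ there is $\varepsilon>0$ with the following properties.*

*(i) If $\chi$ is continuous and $\|\chi\|\le\varepsilon$ on the closed ball $B(\bar z,\alpha)$, the variational inequality for $\varphi+\chi$ on $Z$ has a solution in the interior of this ball.*

*(ii) If $\|\delta\|\le\varepsilon$, then $S(\delta)$ is a nonempty compact convex subset of $B(\bar z,\alpha)$.*

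*In particular, a solution with admissible linearization is hemi-stable.*

*Proof.* The graph of $\varphi+N_Z$ is closed. Hence for some $\varepsilon>0$ we have $\operatorname{dist}(0,\varphi(z)+N_Z(z))>2\varepsilon$ whenever $\|z-\bar z\|=\alpha$.

A continuous variational inequality on the compact convex set $Z\cap B(\bar z,\alpha)$ has a solution [6]. Thus
$$\varphi(z)+\chi(z)+\nu+s(z-\bar z)=0$$
for some $z$ in this set, $\nu\in N_Z(z)$ and $s\ge0$, with $s=0$ if $\|z-\bar z\|<\alpha$. Monotonicity gives $\langle\varphi(z)+\nu,z-\bar z\rangle\ge0$. If $\|z-\bar z\|=\alpha$, it follows that $s\alpha\le\varepsilon$ and $\|\varphi(z)+\nu\|\le2\varepsilon$, a contradiction. This proves (i).

For (ii), the closed convex set $S(\delta)$ meets the interior of the ball and misses its boundary. □

The next lemma is classical (see [9, 12, 17]). We include a proof.

**Lemma 2.2.** *If a closed convex set $K$ is not locally polyhedral, then $R_K(y)$ is not closed for some $y\in K$.*

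*Proof.* Suppose that all these cones are closed. Among the nonpolyhedral ones, choose $R=R_K(y)$ whose lineality space $L$ has maximal dimension.

Let $v\in R\setminus L$, and take $t>0$ with $y+2tv\in K$. The cone $R_K(y+tv)=R+\mathbb Rv$ has a larger lineality space, so it is polyhedral. It equals $R_R(v)$, so $R$ is polyhedral near $v$. A compact base of the pointed cone $R\cap L^\perp$ is therefore locally polyhedral, and hence a polytope. Then $R$ is polyhedral, a contradiction. □

From a nonclosed cone we extract two small quantities: an abscissa $t_j$ along a boundary curve, and the slope $s_j$ of the curve there.

**Lemma 2.3.** *Let $\bar y\in K$, $R:=R_K(\bar y)$, and let $w\in\operatorname{cl}R\setminus R$ be a unit vector. There are a vector $e$, positive sequences $t_j,s_j,f_j\to0$ and vectors $\nu_j\to\nu_*$ such that*
$$y_j:=\bar y+t_jw+f_je\in K,\qquad \nu_j\in N_K(y_j),\qquad \langle\nu_j,w\rangle=s_j,$$
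$$f_j\le t_js_j,\qquad 0\le\langle\nu_j,y_j-\bar y\rangle\le t_js_j. \tag{2.4}$$
*Moreover $\nu_*\in N_K(\bar y)$, $\langle\nu_*,w\rangle=0$ and $-\nu_*\notin N_K(\bar y)$.*

*Proof.* Working in the affine hull of $K$, we may assume that $K$ contains a ball $B(\bar y+e,\rho)$ with $\rho>0$. Then $e\in\operatorname{int}R$, so $w+\gamma e\in R$ for all $\gamma>0$. Hence, for small $t>0$,
$$f(t):=\min\{r\ge0:\ \bar y+tw+re\in K\}$$
is well defined and $f(t)=o(t)$. It is positive because $w\notin R$.

Take $t_j\downarrow0$ and $f_j:=f(t_j)$. The point $y_j$ is on the boundary of $K$, so it has a normal $\nu_j\ne0$. Since $K$ contains the ball, $\langle\nu_j,e\rangle\le-\rho\|\nu_j\|/2$ for large $j$. Normalize by $\langle\nu_j,e\rangle=-1$. Then $\{\nu_j\}$ is bounded, and we may assume that $\nu_j\to\nu_*\in N_K(\bar y)$.

With $s_j:=\langle\nu_j,w\rangle$ we have $0\le\langle\nu_j,y_j-\bar y\rangle=t_js_j-f_j$. This gives (2.4) and $s_j>0$. As $w\in\operatorname{cl}R$, we also have $\langle\nu_*,w\rangle\le0$, so $s_j\to\langle\nu_*,w\rangle=0$. Finally, $\langle-\nu_*,e\rangle=1$ shows that $-\nu_*\notin N_K(\bar y)$. □

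These data will be used both for $K$ and, when $K$ is a cone, for its polar. The following notion covers the two uses.

**Definition 2.3.** *A tangency of a closed convex set $D$ at $\bar d\in D$ consists of a subspace $W$, a unit vector $u\in W$, a vector $\eta\perp W$, vectors $h_j$, and positive numbers $\tau_j\to0$ and $r_j=o(\tau_j)$, such that:*

*(a) $D\cap(\bar d+W^+)=\{\bar d\}$, where $W^+:=\{x\in W:\langle u,x\rangle\ge0\}$;*

*(b) $\eta\in N_D(\bar d)$ and $-\eta\notin N_D(\bar d)$;*

*(c) $\bar d+h_j\in D$, $\langle u,h_j\rangle\ge\tau_j$ and $\operatorname{dist}(h_j,W)\le r_j$.*

*The tangency is two-sided if $D\cap(\bar d+W)=\{\bar d\}$.*

For large $j$, Lemma 2.3 gives a tangency of $K$ at $\bar y$, namely
$$W=\mathbb Rw,\quad u=w,\quad \eta=\nu_*,\quad h_j=y_j-\bar y,\quad \tau_j=t_j/2,\quad r_j=\|e\|t_js_j. \tag{2.5}$$
It is two-sided if $-w\notin R_K(\bar y)$.

Given positive null sequences $\tau_j$ and $\varepsilon_j$, we say that an admissible problem has *response $(\tau_j,\varepsilon_j)$* if there are a unit vector $u$ and $c>0$ such that, for large $j$,
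$$\langle u,z-\bar z\rangle\ge c\tau_j\quad\text{for all } z\in S(\varepsilon_ju).$$
By Lemma 2.1, these sets are nonempty for large $j$ and shrink to $\bar z$.

**Lemma 2.4.** *Let a tangency of $D$ be given.*

*(i) Some admissible problem on $D$, with solution $\bar d$, has response $(\tau_j,r_j)$.*

*(ii) Some admissible problem on $W^+\times D$ has response $(\tau_j,r_j^2/\tau_j)$. If the tangency is two-sided, the same holds on $W\times D$.*

*Proof.* a) Let $\Pi$ be the orthogonal projection onto $W^\perp$. Put $\varphi(\bar d+h):=Ah$, where
$$Ah:=\Pi h+\langle\eta,h\rangle u-\langle u,h\rangle\eta. \tag{2.6}$$
Then $\langle Ah,h\rangle=\|\Pi h\|^2$, so $\varphi$ is monotone, and $\bar d$ is a solution.

Let $\bar d+h$ be any solution. Testing the inequality with $\bar d$ gives $h\in W$, and hence $\langle u,h\rangle\eta\in N_D(\bar d+h)$. This vector is orthogonal to $h$, so it also belongs to $N_D(\bar d)$. By (b), $\langle u,h\rangle\ge0$, and by (a), $h=0$.

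Now let $\bar d+h\in S(r_ju)$. Testing with $\bar d$ gives $\langle u,h\rangle\ge0$. We then test with $\bar d+h_j$, using $\langle\eta,h\rangle\le0$ and $|\langle\eta,h_j\rangle|\le\|\eta\|r_j$:
$$0\le\langle Ah-r_ju,h_j-h\rangle\le r_j\|\Pi h\|-\|\Pi h\|^2+r_j(1+\|\eta\|)\langle u,h\rangle-r_j\tau_j.$$
Therefore $(1+\|\eta\|)\langle u,h\rangle\ge\tau_j-r_j/4$. This proves (i).

b) Let $\varphi$ be the gradient of $F(x,d):=\frac12\|d-\bar d-x\|^2$, with $x\in W$. The only minimizer of $F$ on $W^+\times D$ is $(0,\bar d)$. In the two-sided case this is also true on $W\times D$.

Put $\varepsilon_j:=r_j^2/\tau_j$. Any $(x,d)\in S(\varepsilon_j(u,0))$ minimizes $F-\varepsilon_j\langle u,x\rangle$. Comparison with the feasible point $(h_j-\Pi h_j,\bar d+h_j)$ gives
$$-\varepsilon_j\langle u,x\rangle\le r_j^2/2-\varepsilon_j\tau_j,$$
that is, $\langle u,x\rangle\ge\tau_j/2$. □

## 3. A converse to the characterization of semi-stability

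In this section the point is prescribed and no variable is added.

**Theorem 3.1.** *Let $K\subset\mathbb R^q$ be closed and convex, and let $\bar z\in K$. For problems on $Z=K$, the following are equivalent.*

*(a) $K$ is polyhedral near $\bar z$.*

*(b) For every $\varphi$ of class $C^1$, if $\bar z$ is an isolated solution of (2.2), then it is a semi-stable solution of (2.1).*

*(c) The point $\bar z$ is semi-stable for every admissible problem that it solves.*

*Proof.* That (a) implies (b) is Bonnans's theorem, and (b) clearly implies (c). Assume that (a) fails, so that $R:=R_K(\bar z)$ is not polyhedral.

a) Suppose that $R$ is not closed. Apply Lemma 2.4(i) to the tangency (2.5) at $\bar z$. Since $r_j=o(\tau_j)$, the solution of the resulting problem is not semi-stable.

b) Suppose that $R$ is closed. Its polar $N:=N_K(\bar z)$ is not polyhedral. By Lemma 2.2 there are $\bar\nu\in N$ and
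$$\eta\in\operatorname{cl}R_N(\bar\nu)\setminus R_N(\bar\nu),\qquad\text{where } R_N(\bar\nu)=N+\mathbb R\bar\nu.$$
The vector $\eta$ lies on the relative boundary of this cone. Take a supporting hyperplane at $\eta$ that does not contain the cone. Its outer unit normal $w$ satisfies
$$w\in R,\qquad -w\notin R,\qquad \langle w,\bar\nu\rangle=\langle w,\eta\rangle=0.$$
Define $A$ by (2.6) with $W=\mathbb Rw$ and $u=w$, and put $\varphi(\bar z+h):=-\bar\nu+Ah$. Then $Aw=-\eta$, and $\bar z$ is a solution.

If $\bar z+h$ is a solution, testing with $\bar z$ gives $h=tw$, and $t\ge0$ because $-w\notin R$. The vector $\bar\nu+t\eta$ is normal to $K$ at $\bar z+h$ and orthogonal to $h$, so it belongs to $N$. By the choice of $\eta$, $t=0$. Thus the problem is admissible.

It remains to disprove semi-stability. We use a projection estimate familiar from the theory of polyhedric sets (Haraux [5]). For small $t>0$ we have $\bar z+tw\in K$, and there is $\nu_t\in N$ with $\nu_t=\bar\nu+t\eta+o(t)$. Write the projection of $\bar z+tw+\nu_t$ onto $K$ as $z_t=\bar z+tw+p_t$. Then $\nu_t-p_t\in N_K(z_t)$, and testing with $\bar z+tw$ gives
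$$\|p_t\|^2\le\langle\nu_t,p_t\rangle=\langle\nu_t,z_t-\bar z\rangle-t\langle\nu_t,w\rangle\le o(t^2).$$
So $\|z_t-\bar z\|=t+o(t)$, whereas $z_t\in S(\delta_t)$ with
$$\delta_t:=\varphi(z_t)+\nu_t-p_t=(\nu_t-\bar\nu-t\eta)+Ap_t-p_t=o(t).\qquad\square$$

**Remark 3.1.** Theorem 3.1 of [1] contains two further tests. On any closed convex set, both follow from isolatedness in (2.2) [1, Remark 3.2]. Hence neither is sufficient for semi-stability at a point near which $K$ is not polyhedral. By Lemma 2.1, assuming hemi-stability as well does not help.

## 4. Gaps in the order of stability

We now allow auxiliary variables.

**Theorem 4.1.** *Let $K\subset\mathbb R^q$ be a closed convex set that is not locally polyhedral. Consider the following cases:*

*(i) $P=\mathbb R^n\times\mathbb R_+$ and $\theta=1/2$;*

*(ii) $K$ is a cone, $P=\mathbb R^n\times\mathbb R_+$ and $\theta=1/3$;*

*(iii) $K$ is a cone, $P=\mathbb R^n$ and $\theta=\sqrt2-1$.*

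*In each case, for some $n\le2q$, there are an admissible problem on $P\times K$, a unit vector $u$, a constant $c>0$ and a sequence $\varepsilon_j\downarrow0$ such that*
$$\langle u,z-\bar z\rangle\ge c\,\varepsilon_j^{\theta}\quad\text{for all } z\in S(\varepsilon_ju). \tag{4.1}$$
*In particular, $\bar z$ is not $\theta'$-stable for any $\theta'>\theta$.*

*Proof.* By Lemma 2.2, choose $\bar y$ such that $R:=R_K(\bar y)$ is not closed, and a unit vector $w\in\operatorname{cl}R\setminus R$. If $K$ is a cone, then $R=K+\mathbb R\bar y$. In that case $-\bar y\notin K$, and we may and do take $w\perp\bar y$. Apply Lemma 2.3.

Nothing is known about the relative sizes of $t_j$ and $s_j$. We therefore construct several problems and choose among them at the end. Constant factors in responses are omitted. A subspace $W$, or a half $W^+$ of it, is identified with $\mathbb R^m$, or $\mathbb R^{m-1}\times\mathbb R_+$, by orthonormal coordinates.

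a) *Problems that move the point.* By (2.5) and Lemma 2.4 we obtain the responses
$$(t_j,\ t_js_j)\qquad\text{and}\qquad(t_j,\ t_js_j^2). \tag{4.2}$$
The first needs no auxiliary variable. The second needs one nonnegative variable, which may be taken free if $-w\notin R$.

b) *A problem that moves the normal.* Put $N:=N_K(\bar y)$ and $G:=N\cap w^\perp$. Let $k_j$ be the orthogonal projection of $\nu_j$ onto $G^\perp$. Since $w\in G^\perp$, we have $\langle w,k_j\rangle=s_j$.

The vectors $\nu_j-k_j$ are bounded and lie in the span of $G$. If $\bar\nu$ is a large multiple of a relative interior point of $G$, then
$$\bar\nu+k_j=\nu_j+g_j\quad\text{with } g_j\in G\quad\text{for all } j. \tag{4.3}$$
Let $P:=\{x\in G^\perp:\langle w,x\rangle\ge0\}$. Since $\langle w,\cdot\rangle\le0$ on $N$, any element of $N\cap(\bar\nu+P)$ lies in $G$. Hence
$$N\cap(\bar\nu+P)=\{\bar\nu\}. \tag{4.4}$$
With $\Pi$ the projection onto $G^\perp$, consider on $P\times K$ the mapping
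$$\varphi(x,\bar y+h):=(\Pi h,\ h-\bar\nu-x).$$
The quadratic form of its linear part is $\|h\|^2$, and $(0,\bar y)$ is a solution. By monotonicity any solution has $h=0$, so $\bar\nu+x\in N$, and $x=0$ by (4.4). The problem is admissible.

Let $(x,\bar y+h)\in S(\varepsilon(w,0))$. Since $P$ is a cone containing $k_j$, the first component gives
$$\langle h,x\rangle=\varepsilon\langle w,x\rangle,\qquad \langle h,k_j\rangle\ge\varepsilon s_j.$$
Testing the second component with $\bar y$ gives $-\langle\bar\nu,h\rangle\le\langle h,x\rangle$. Also $\langle g_j,h\rangle\le0$ and $\langle\nu_j,h\rangle\le\langle\nu_j,y_j-\bar y\rangle\le t_js_j$. By (4.3),
$$\varepsilon s_j\le\langle\nu_j+g_j-\bar\nu,h\rangle\le t_js_j+\varepsilon\langle w,x\rangle.$$
For $\varepsilon=2t_j$ we get $\langle w,x\rangle\ge s_j/2$. So this problem has response
$$(s_j,\ t_j). \tag{4.5}$$

c) *Problems obtained from the polar cone.* Let $K$ be a cone, with polar $K^\circ$. We claim that
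$$W=G^\perp\cap\bar y^\perp,\quad u=w,\quad\eta=\bar y,\quad h_j=k_j,\quad\tau_j=s_j,\quad r_j=t_js_j/\|\bar y\|$$
is a tangency of $K^\circ$ at $\bar\nu$.

Since $N=K^\circ\cap\bar y^\perp$, condition (a) of Definition 2.3 follows from (4.4). Condition (b) holds because $N_{K^\circ}(\bar\nu)=K\cap\bar\nu^\perp$ and $-\bar y\notin K$. For (c), relation (4.3) gives $\bar\nu+k_j\in K^\circ$. As $\bar y\in G^\perp$ and $\langle\nu_j,y_j\rangle=0$, we also have
$$\|\bar y\|\operatorname{dist}(k_j,W)=|\langle\nu_j,\bar y\rangle|\le t_js_j.$$
This proves the claim. If $-w\in R$, then $N=G$ and the tangency is two-sided.

Lemma 2.4 now yields admissible problems on sets $P'\times K^\circ$, where the factor $P'$ may be absent. Let $(\psi_1,\psi_2)$ be the mapping of such a problem. On $P'\times\mathbb R^q\times K$ define
$$\varphi(x,\nu,y):=(\psi_1(x,\nu),\ \psi_2(x,\nu)+y,\ -\nu).$$
The added terms are skew-symmetric, and $\nu\in N_K(y)$ is equivalent to $y\in N_{K^\circ}(\nu)$. Hence the solutions for a perturbation $(\delta_1,\delta_2,0)$ correspond bijectively to those of the original problem for $(\delta_1,\delta_2)$. Admissibility and responses are preserved. We obtain problems involving $K$ with responses
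$$(s_j,\ s_jt_j)\qquad\text{and}\qquad(s_j,\ s_jt_j^2). \tag{4.6}$$
The first needs only free variables. The second needs one nonnegative variable as well, which may be taken free if $-w\in R$.

d) *Choice of the problem.* It suffices to find a response $(\tau_j,\varepsilon_j)$ with $\varepsilon_j=O(\tau_j^{1/\theta})$ along a subsequence. Passing to a subsequence, we may assume that each comparison below has the same outcome for all $j$. We drop this index.

For (i), if $s^2\le t$ then $ts^2\le t^2$, and we use the second problem of (4.2). Otherwise $t<s^2$, and we use (4.5).

For (ii), if $s\le t$ then $ts^2\le t^3$, and otherwise $st^2\le s^3$. We use the second problem of (4.2) or of (4.6), respectively.

For (iii), suppose first that $-w\notin R$. Then $(t,ts^2)$ and $(s,st)$ are available with free variables only. If $s^2\le t^{\sqrt2}$, then $ts^2\le t^{1+\sqrt2}$. Otherwise $t<s^{\sqrt2}$, and $st\le s^{1+\sqrt2}$. If $-w\in R$, the available responses are $(s,st^2)$ and $(t,ts)$, and the same argument applies with $s$ and $t$ exchanged. Finally, $1/(1+\sqrt2)=\sqrt2-1$. □

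## 5. Optimality of the exponents

Let $1<p<2$ and $p':=p/(p-1)$. Let $f$ be the continuous convex function on $[0,1]$ that equals $a^p$ at the points $a=2^{-i}$, $i\ge0$, and is affine between consecutive ones. Put
$$C_p:=\{(a,b):\ 0\le a\le1,\ f(a)\le b\le1\},\qquad K_p:=\mathbb R_+(C_p\times\{1\})\subset\mathbb R^3.$$
The compact set $C_p$ has infinitely many vertices, which accumulate only at the origin. Neither $C_p$ nor $K_p$ is locally polyhedral.

**Theorem 5.1.** *The solution of every admissible problem on $P\times K$ is $\theta$-stable in each of the following cases:*

*(i) $P$ is any polyhedron, $K=C_{3/2}$ and $\theta=1/2$;*

*(ii) $P$ is any polyhedron, $K$ is the Lorentz cone $\{(y_0,y'):y_0\ge\|y'\|\}\subset\mathbb R^q$ with $q\ge3$, and $\theta=1/3$;*

*(iii) $P=\mathbb R^n$, $K=K_p$ with $p=1+1/\sqrt2$, and $\theta=\sqrt2-1$;*

*(iv) $P=\mathbb R^n$, $K=C_p$ with $1<p<2$, and $\theta=1/(2p-1)$.*

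**Remark 5.1.** By (i)–(iii), none of the exponents in Theorem 4.1 can be lowered. In (iv) the exponent tends to $1$ as $p\to1$. So the nonnegative variable in Theorem 4.1(i) cannot be omitted, and Theorem 3.1 has no version with a uniform loss in the exponent for admissible problems.

We first eliminate the variables in $P$. Write $\bar z=(\bar x,\bar y)$ and $-\varphi(\bar z)=(\bar\mu,\bar\nu)$, and let $\Gamma$ be the graph of $N_K$. Call a vector $v$ *feasible* if $(\bar y,\bar\nu)+tv\in\Gamma$ for all small $t>0$. We write $\alpha_j\asymp\beta_j$ if the ratio stays between two positive constants.

We shall use Hoffman's lemma [7]: the distance to a polyhedral cone is at most a constant times the violation of a given linear system defining it. The way monotonicity enters the next proof is borrowed from error bounds for linear complementarity problems (see Mangasarian and Shiau [11] and Facchinei and Pang [4]).

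**Lemma 5.1.** *Consider an admissible problem on $P\times K$, with $P$ a polyhedron, whose solution is not $\theta$-stable. Put $\kappa:=1/\theta$. There is a finite union $Q$ of polyhedral cones that contains no nonzero feasible vector, and there are nonzero vectors $v_j=(h_j,k_j)\to0$ with $(\bar y,\bar\nu)+v_j\in\Gamma$, such that*
$$0\le\langle h_j,k_j\rangle=o(\|v_j\|^{1+\kappa}),\qquad \operatorname{dist}(v_j,Q)^2=o(\|v_j\|^{1+\kappa}). \tag{5.1}$$
*If $P=\mathbb R^n$, then $Q$ is a subspace.*

*Proof.* Near $(\bar x,\bar\mu)$, the graph of $N_P$ coincides with $(\bar x,\bar\mu)+\Lambda$, where $\Lambda$ is a finite union of polyhedral cones. If $P=\mathbb R^n$, then $\Lambda$ is a subspace. Let $A:=\varphi'$ and define
$$Q_0:=\{d:\ (A+A^T)d=0,\ (d_x,-(Ad)_x)\in\Lambda\},\qquad Bd:=(d_y,-(Ad)_y),\qquad Q:=BQ_0.$$
If $d\in Q_0$ and $Bd$ is feasible (possibly zero), then $\bar z+td$ is a solution for small $t>0$, so $d=0$. Hence $Q$ contains no nonzero feasible vector, and by compactness $\|d\|=O(\|Bd\|)$ on $Q_0$.

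By assumption there are $\bar z+d_j\in S(\delta_j)$ with $0\ne d_j\to0$ and $\|\delta_j\|=o(\|d_j\|^\kappa)$. We drop the index. Put $m:=\delta-Ad$, so that $(\bar\mu,\bar\nu)+m$ is normal to $P\times K$ at $\bar z+d$. Let $v=(h,k):=(d_y,m_y)$. Then
$$\langle Ad,d\rangle+\langle d_x,m_x\rangle+\langle h,k\rangle=\langle\delta,d\rangle,$$
and the three terms on the left are nonnegative. So $\langle h,k\rangle$ and $\|(A+A^T)d\|^2$ are both $O(\|\delta\|\|d\|)$.

Moreover $(d_x,m_x)\in\Lambda$ for large $j$. Hoffman's lemma, applied to each piece of $Q_0$, gives
$$\operatorname{dist}(d,Q_0)=O\big(\|\delta\|^{1/2}\|d\|^{1/2}\big)=o(\|d\|).$$
Since $v=Bd+O(\|\delta\|)$, it follows that $\|v\|\asymp\|d\|$ and $\operatorname{dist}(v,Q)^2=O(\|\delta\|\|d\|)$. This proves (5.1). □

*Proof of Theorem 5.1.*

a) *Reduction to cones.* Given an admissible problem on $P\times C_p$ with mapping $(\varphi_1,\varphi_2)$, consider on $P\times\mathbb R\times K_p$ the monotone affine mapping
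$$(x,\xi,y',y_3)\mapsto\big(\varphi_1(x,y'),\ 1-y_3,\ \varphi_2(x,y'),\ \xi\big).$$
The normals to $K_p$ at $(y',1)$ are the vectors $(\nu',-\langle\nu',y'\rangle)$ with $\nu'\in N_{C_p}(y')$. Hence the solutions $(x,y')$ for a perturbation $(\delta_1,\delta_2)$ correspond bijectively to the new solutions for $(\delta_1,0,\delta_2,0)$, through
$$y_3=1,\qquad\xi=\langle\delta_2-\varphi_2(x,y'),y'\rangle.$$
The new problem is admissible, and its $\theta$-stability implies that of the given one. It is therefore enough to prove (i) and (iv) for $K_p$ under the additional hypothesis $\bar y\ne0$.

From now on $K$ is a cone. Suppose that the solution is not $\theta$-stable, and apply Lemma 5.1. We drop the index and put $\rho:=\|v\|$ and $(y,\nu):=(\bar y,\bar\nu)+v$. We may assume that $v/\rho\to v_*=(w,\eta)$.

By (5.1), $v_*\in Q$. Thus $v_*$ is not feasible, and neither is $-v_*$ if $P=\mathbb R^n$. Since $\Gamma$ is a closed cone, it follows that $(\bar y,\bar\nu)\ne(0,0)$. It also follows that no polyhedral cone contained in $\Gamma$ contains infinitely many of the points $(y,\nu)$.

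b) *Geometry of $K_p$.* Let $e_1,e_2,e_3$ be the canonical basis. We have
$$N_{K_p}(e_3)=\{\nu:\ \nu_1\le0,\ \nu_2\le0,\ \nu_3=0\}.$$
The cones of feasible directions of $K_p$ are closed except at the positive multiples of $e_3$. There, the tangent directions that are not feasible are those with $w_1>0=w_2$.

The cones of feasible directions of $K_p^\circ$ are closed except at the positive multiples of $-e_2$. Near such a point, $K_p^\circ$ consists of the vectors $\beta(s,-1,-\sigma)$ with $\beta>0$ and $\sigma\ge\max_a(sa-f(a))$. This maximum is zero for $s\le0$, and it is positive and $o(s)$ for small $s>0$. So the tangent directions that are not feasible are those with $\eta_1>0=\eta_3$.

The graph $\Gamma$ contains the pairs
$$y=\alpha(a,f(a),1),\qquad\nu=\beta(s,-1,-\sigma), \tag{5.2}$$
where $\alpha,\beta>0$, $0<a<1$, $s\in\partial f(a)$ and $\sigma=sa-f(a)>0$. From $f(a/2)=2^{-p}f(a)$ we get
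$$f(a)\asymp\sigma\asymp a^p,\qquad s\asymp a^{p-1}.$$
For any $a_0>0$, the graph is covered by $K_p\times\{0\}$, by $\{0\}\times K_p^\circ$, by the pairs (5.2) with $a<a_0$, and by finitely many polyhedral cones contained in $\Gamma$.

Passing to a subsequence, we are thus in one of three situations: $\nu=0$ throughout, $y=0$ throughout, or (5.2) holds with $a\to0$. As $v_*$ is not feasible, in each of them
$$\bar y=\bar\alpha e_3,\qquad\bar\nu=-\bar\beta e_2,$$
with $\bar\alpha,\bar\beta\ge0$ not both zero. In the third situation,
$$\langle h,k\rangle=-\langle\bar y,\nu\rangle-\langle y,\bar\nu\rangle\asymp(\bar\alpha\beta+\alpha\bar\beta)a^p. \tag{5.3}$$

c) *The case $\bar\alpha>0=\bar\beta$ is impossible if $\kappa\ge2p-1$.* We first check that $w_1>0$. If $\nu=0$, this follows from b). Under (5.2) we have $w_1\ge0=w_2$ and $\eta\in-\mathbb R_+e_2$, so $v_*$ would be feasible if $w_1=0$.

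Consequently $h_1\asymp\rho$. Since $y\in K_p$, we get $h_2\ge c\rho^p$ for some $c>0$. Also $\|k\|=o(\rho^p)$: either $k=0$, or (5.1) and (5.3) give $\beta\rho^p=o(\rho^{2p})$.

By (5.1), the point $(h,0)$ is therefore within $o(\rho^p)$ of a piece of $Q$. Apply Hoffman's lemma to the intersection of that piece with $\mathbb R^3\times\{0\}$. We find $(h',0)\in Q$ with $\|h'-h\|=o(\rho^p)$. For large $j$ we have $h_1'>0$ and $h'_2>0$. So $(h',0)$ is nonzero and feasible, a contradiction.

d) *The case $\bar\alpha,\bar\beta>0$ is impossible if $\kappa\ge p'-1$ or if $P=\mathbb R^n$.* Here (5.2) holds. Since $p<2$, the quantities $a$, $f(a)$ and $\sigma$ are $o(s)$. Hence $w\in\mathbb Re_3$ and $\eta_1\ge0=\eta_3$.

As $v_*$ is not feasible, $\eta_1>0$. It follows that $-v_*$ is feasible, which is excluded if $P=\mathbb R^n$. It also follows that $s\asymp\rho$, so $\langle h,k\rangle\asymp a^p\asymp\rho^{p'}$. This contradicts (5.1) if $1+\kappa\ge p'$.

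e) *The case $\bar\alpha=0<\bar\beta$ is impossible if $P=\mathbb R^n$ and $\kappa\ge p'$.* If $y=0$, then $w=0$ and $\eta_1>0=\eta_3$ by b).

Under (5.2) we have $w\in\mathbb R_+e_3$ and $\eta_1\ge0=\eta_3$, and again $\eta_1>0$ because $v_*$ is not feasible. Thus $s\asymp\rho$, and (5.1) and (5.3) give $\alpha\rho^{p'}=o(\rho^{1+p'})$. So $w=0$ here too. In both situations $-v_*=(0,-\eta)$ is feasible, a contradiction.

f) *Proof of (i), (iii) and (iv).* For $p=3/2$ we have $2p-1=p'-1=2$, so (i) follows from c) and d). The same two steps give (iv). For $p=1+1/\sqrt2$ we have $2p-1=p'=1+\sqrt2$, so (iii) follows from c), d) and e).

g) *Proof of (ii).* Now $\kappa=3$. If $\bar y\in\operatorname{int}K$ or $\bar\nu\in\operatorname{int}K^\circ$, then $\Gamma$ is locally affine and $v_*$ is feasible. Otherwise
$$\bar y=\bar\alpha g,\quad\bar\nu=\bar\beta g^\circ,\qquad g:=(1,\bar\omega),\quad g^\circ:=(-1,\bar\omega),\quad\|\bar\omega\|=1.$$
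By the symmetry $(y,\nu)\mapsto(-\nu,-y)$ of $\Gamma$, we may assume that $\bar\alpha>0$. Along a subsequence, either $\nu=0$, or $y=\alpha(1,\omega)$ and $\nu=\beta(-1,\omega)$ with $\|\omega\|=1$. In the latter case
$$\langle h,k\rangle=\tfrac12(\bar\alpha\beta+\alpha\bar\beta)\|\omega-\bar\omega\|^2=o(\rho^4). \tag{5.4}$$
If $\bar\beta>0$, this gives $\omega-\bar\omega=o(\rho)$. Then $v_*\in\mathbb Rg\times\mathbb Rg^\circ$ is feasible, a contradiction.

If $\bar\beta=0$, then $\eta\in\mathbb R_+g^\circ$. As $v_*$ is not feasible, $w\notin\mathbb Rg$, so $\operatorname{dist}(y,\mathbb Rg)\asymp\rho$. Hence $\|k\|=o(\rho^2)$, either trivially or by (5.4). Moreover
$$\operatorname{dist}(y,\mathbb Rg)^2\le\|y'-y_0\bar\omega\|^2\le2y_0\big(y_0-\langle\bar\omega,y'\rangle\big)=-2y_0\langle g^\circ,h\rangle,$$
so $\langle g^\circ,h\rangle\le-c\rho^2$ for some $c>0$. As in c), there is $(h',0)\in Q$ with $\|h'-h\|=o(\rho^2)$. For large $j$ we have $\langle g^\circ,h'\rangle<0$. So $(h',0)$ is nonzero and feasible, a contradiction. □

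## 6. Application to Newton's method

Semi-stability is only a sufficient condition for fast convergence, so its failure does not by itself show that Newton's method can be slow. For this we need the exponents of Theorem 4.1.

**Theorem 6.1.** *Let $K$ be a closed convex set that is not locally polyhedral. There is a problem (2.1) on some $Z=\mathbb R^n\times\mathbb R_+\times K$, with $\varphi'$ Lipschitz, having the following properties.*

*(i) It has a unique solution $\bar z$. This solution is hemi-stable and is the unique solution of (2.2).*

*(ii) For every positive sequence $a_k\to0$, every neighbourhood of $\bar z$ contains a Newton sequence that converges to $\bar z$ and satisfies $\|z^k-\bar z\|\ge a_k$ for all large $k$.*

*(iii) Every neighbourhood of $\bar z$ contains a Newton sequence that does not converge.*

*If $K$ is a cone, properties (i)–(iii) also hold for a problem on some $Z=\mathbb R^n\times K$ with $\varphi$ of class $C^2$.*

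*Proof.* a) *The problem.* Let $\varphi_0$ be the mapping given by Theorem 4.1(i), or by Theorem 4.1(iii) for the last assertion. In this proof $S(\cdot)$ refers to $\varphi_0$. Put
$$\kappa:=1/\theta,\qquad \ell(z):=\langle u,z-\bar z\rangle,\qquad\tau_j:=c\varepsilon_j^\theta,$$
so that $\varepsilon_j=C\tau_j^\kappa$ with $C:=c^{-\kappa}$. Fix $L$ such that
$$L\log(4/3)\ge2\pi,\qquad 4^{-\kappa}L>2+2\kappa+C.$$
Let $\psi(t):=t^\kappa(2+\sin(L\log t))$ for $t>0$ and $\psi(t):=0$ for $t\le0$. Define
$$\varphi(z):=\varphi_0(z)+\psi(\ell(z))\,u.$$
For $\kappa=2$ the derivative $\varphi'$ is Lipschitz. For $\kappa=1+\sqrt2$ the mapping $\varphi$ is of class $C^2$.

The linearization at $\bar z$ is $\varphi_0$, so $\bar z$ is hemi-stable by Lemma 2.1. Any solution $z$ belongs to $S(-\psi(\ell(z))u)$. Monotonicity of $\varphi_0+N_Z$ gives $\psi(\ell(z))\ell(z)\le0$. Hence $\psi(\ell(z))=0$ and $z=\bar z$. This proves (i).

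b) *Predecessors.* Let $E_j$ be the union of the sets $S(\varepsilon u)$ for $0\le\varepsilon\le\varepsilon_j$. By Lemma 2.1, the sets $E_j$ are compact for large $j$ and shrink to $\bar z$. They are connected, because $\varepsilon\mapsto S(\varepsilon u)$ is upper semicontinuous with nonempty compact convex values. By (4.1), $\ell(E_j)$ contains $[0,\tau_j]$. Put
$$I_j:=[\tau_j/4,\tau_j/2],\quad J_j:=[3\tau_j/4,\tau_j],\quad U_j:=E_j\cap\ell^{-1}(I_j),\quad V_j:=E_j\cap\ell^{-1}(J_j).$$
Call $z$ a predecessor of $z^+$ if (2.3) holds with $z^k=z$ and $z^{k+1}=z^+$. We claim that each point of $V_j$ has a predecessor in $U_j$, and that each point of $U_j\cup U_{j+1}$ has a predecessor in $V_j$.

Let $z^+$ be such a point, with $z^+\in S(\varepsilon u)$ and $0\le\varepsilon\le C\tau_j^\kappa$. Put $s:=\ell(z^+)$. Let $H$ be $I_j$ in the first case and $J_j$ in the second. Then $s\in[0,\tau_j]$ lies at distance at least $\tau_j/4$ from $H$. A point $z$ with $\ell(z)=t$ is a predecessor of $z^+$ provided that
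$$\chi(t):=\psi(t)+\psi'(t)(s-t)=-\varepsilon.$$
The interval $H$ contains points where $\cos(L\log t)=1$ and points where $\cos(L\log t)=-1$. At these points,
$$\big|\chi(t)\mp Lt^{\kappa-1}(s-t)\big|\le(2+2\kappa)\tau_j^\kappa,\qquad Lt^{\kappa-1}|s-t|\ge4^{-\kappa}L\tau_j^\kappa.$$
The sign of $s-t$ is constant on $H$. So $\chi$ takes on $H$ both a positive value and a value below $-C\tau_j^\kappa$. Hence $\chi(t)=-\varepsilon$ for some $t\in H$. Since $t\in\ell(E_j)$, the claim follows.

c) *Newton sequences.* Fix a large $j_0$. Consider any sequence of sets $X_0,X_1,\dots$ that starts with $U_{j_0}$, in which $U_j$ is followed by $V_j$, and $V_j$ is followed by $U_j$ or $U_{j+1}$.

Going backwards from a point of $X_m$, we obtain from b) a finite Newton sequence with $z^k\in X_k$ for $k\le m$. The sets $X_k$ are compact and relation (2.3) is closed. A diagonal argument therefore gives an infinite Newton sequence with $z^k\in X_k$ for all $k$. It lies in $E_{j_0}$, which is inside any prescribed neighbourhood of $\bar z$ if $j_0$ is large.

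If the index $j$ never increases, the sequence alternates between two disjoint compact sets. This proves (iii).

For (ii), let $j$ tend to infinity, but pass from $j$ to $j+1$ only at an iteration beyond which $a_k\le\tau_{j+1}/4$. Then $z^k\to\bar z$, and $\|z^k-\bar z\|\ge\ell(z^k)\ge a_k$ after the first such passage. □

Together with the results of [1] recalled in Section 2, this gives the following characterization.

**Corollary 6.1.** *Let $K$ be closed and convex. Consider all problems on $P\times K$, with $P$ a polyhedron and $\varphi'$ locally Lipschitz, and all Newton sequences converging to a solution that is isolated for (2.2). If $K$ is locally polyhedral, all these sequences converge quadratically. Otherwise they can converge arbitrarily slowly.*

**Remark 6.1.** The subproblems in Theorem 6.1 may have several solutions, and the theorem asserts the existence of suitable choices. The sequences stay in arbitrarily small neighbourhoods of $\bar z$, so their steps can be made to obey any fixed bound on their length. We do not claim that they follow the nearest-solution rule of [1, Remark 2.3].

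**Remark 6.2.** The picture is different for general convex sets with free variables only. Consider a problem on $\mathbb R^n\times C_p$ with $p<3/2$. Assume that $\varphi'$ is locally Lipschitz, that $\varphi'(\bar z)$ is monotone, and that $\bar z$ is isolated for (2.2).

Theorem 5.1(iv) applies to the linearization, with $\theta=1/(2p-1)>1/2$. The errors $\rho_k$ of a Newton sequence converging to $\bar z$ therefore satisfy
$$\rho_{k+1}=O\big((\rho_k^2+\rho_k\rho_{k+1})^\theta\big).$$
Since $2\theta>1$, this forces $\rho_{k+1}\le\rho_k$ for large $k$, and then $\rho_{k+1}=O(\rho_k^{2\theta})$. The order $2\theta$ tends to $2$ as $p\to1$. By the last assertion of Theorem 6.1, no nonpolyhedral cone has such a property.
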